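# Reshuffled Holdout Can Beat Cross-Validation: Exact Regret and Optimal Splits for Hyperparameter Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter optimization usually validates all configurations on the same splits. Nagler et al. (2024) found that drawing new splits for each configuration often yields better models, but their one-sided regret bound cannot rank resampling schemes. For classification with stable learners, we determine the worst-case regret of all their schemes, including the leading constant. When enough configurations are near-optimal, a single reshuffled holdout beats cross-validation, and it can match the lower bound for arbitrary selection procedures. We then find the best assignment of splits to configurations among all data-independent designs. Depending on the problem, it is a shared pool of splits, full reshuffling, or reshuffling with early stopping. Finally, we identify a mechanism by which reshuffling fails for the log loss and remove it. The corrected method satisfies a finite-sample oracle inequality for every bounded loss and adapts to the unknown number of good configurations.

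## 1 Introduction

Hyperparameter optimization (HPO) scores many hyperparameter configurations (HPCs) by resampling and returns the one with the lowest validation loss. The user must decide which splits to use for which HPC. The customary choice is one holdout split, or one cross-validation (CV) partition, for all of them.

Building on experiments of Lévesque (2018), Nagler et al. (2024) challenged this custom. In their benchmarks, *reshuffling* the holdout split for every HPC often performed as well as 5-fold CV. They also derived an upper bound on the regret in a Gaussian limit, which suggests that reshuffling helps on flat loss surfaces with weakly correlated noise. Upper bounds alone do not show that one scheme is better than another. Fixed and reshuffled splits are also only two of many possible designs. Moreover, reshuffling tended to hurt under the log loss, and the authors asked whether a more careful implementation could prevent this.

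An example shows what can be said. Suppose that $J^\gamma$ of $J$ classifiers are optimal, that their errors are nonnegatively correlated, and that splits are 80/20. In units of the worst-case regret of 5-fold CV, we obtain the following worst-case regrets.

| Fixed holdout | 5-fold CV | Reshuffled holdout | Best possible |
|:-:|:-:|:-:|:-:|
| $\sqrt5$ | $1$ | $\sqrt5-2\sqrt\gamma$ | $\sqrt{1-\gamma}$ |

Reshuffled holdout overtakes CV at $\gamma\approx0.38$, with a fifth of the model fits. At $\gamma=0.8$, no procedure can improve on it.

The reason is that the winner of a large search is partly decided by luck. Good HPCs that make the same predictions share a single chance of being lucky under fixed splits. Bad HPCs that err in different ways have one chance each. Reshuffling gives every good HPC its own chance, without raising the variance of any score.

We make three contributions:

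1. We compute the exact worst-case regret of the six schemes of Nagler et al., and a sharp lower bound for all selection procedures (Sections 2.2 and 2.4). The results allow any number of HPCs with $\log J=o(n)$.
2. We find the optimal design among all data-independent assignments of splits to HPCs (Section 2.3). This is our main result.
3. We correct reshuffling for general bounded losses and prove a finite-sample guarantee with the optimal leading constant (Section 3).

Section 4 discusses limitations and Appendix B covers related work.

## 2 Theoretical Analysis

### 2.1 Problem Statement and Setup

Let $\mathcal D=\{Z_i\}_{i=1}^n$ be i.i.d. from $P$, and let $\ell$ be a loss with values in $[0,1]$. We write $Pf$ and $\operatorname{sd}(f)$ for the mean and standard deviation of $f(Z)$, and $R(h)=P\ell(\cdot,h)$ for the risk. The HPCs define inducers $g_1,\dots,g_J$, which map training sets to models.

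Fix $\alpha\in(0,1)$ and $M\in\mathbb N$, and assume that $\alpha n$ is an integer. A **design** chooses a nonempty set $A\subseteq\{1,\dots,J\}$ of HPCs to evaluate. To each $j\in A$ it assigns between one and $M$ validation folds of size $\alpha n$. These choices may be random and arbitrarily dependent on each other, but they are independent of $\mathcal D$. For each fold, $g_j$ is trained on the remaining data. The average validation loss is $\hat\mu_j$, and we select $\hat\jmath\in\arg\min_{j\in A}\hat\mu_j$.

We work in the regime
$$n,J\to\infty,\qquad \log J=o(n),\qquad 1\le k\le J/2,\qquad \log k/\log J\to\gamma\in[0,1].$$
Fix $r\in(0,1)$, $\rho\in[0,1)$ and a positive sequence $\varepsilon_n\to0$. Put
$$s=\sqrt{r(1-r)},\qquad u=s\sqrt{2\log J/n}.$$
The class $\mathcal P_n$ contains all classification problems $(P,g_1,\dots,g_J)$ with 0–1 loss for which there are $[0,1]$-valued functions $f_j$, with means $\mu_j=Pf_j$, satisfying the following conditions.

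- **Flatness.** The $k$-th smallest of the $\mu_j$ equals $r$.
- **Correlation.** $\operatorname{Cov}(f_i,f_j)\ge\rho\operatorname{sd}(f_i)\operatorname{sd}(f_j)$ for all $i,j$.
- **Stability.** For a training set $\mathcal T$ of size $(1-\alpha)n$, each $\Delta_j=\ell(\cdot,g_j(\mathcal T))-f_j$ satisfies
$$\Pr\big(\operatorname{sd}(\Delta_j)>\varepsilon_n\ \text{ or }\ |P\Delta_j|>\varepsilon_nu\big)\le\varepsilon_n/J.$$

Stability asks that the loss function converges, at no particular rate, and that the risk fluctuates by less than the regret scale $u$. All fitted models then have risk $\mu_j+o_P(u)$. The condition is trivial for pretrained models. By the Efron–Stein and Markov inequalities, it follows from the two stability assumptions of Nagler et al. when $\varepsilon_n^{-1}$ and $J$ grow slowly enough.

The **regret constant** of a sequence of designs or selection procedures is
$$\mathsf{Reg}=\inf\Big\{x>0:\ \sup_{\mathcal P_n}\Pr(\mu_{\hat\jmath}>r+xu)\to0\Big\}.$$
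It measures regret against the $k$-th best HPC. All our lower bounds use problems with at least $k$ exactly optimal HPCs. The same constants therefore describe the ordinary regret on such problems.

### 2.2 When Reshuffling Helps

Nagler et al. describe each of their schemes by a variance factor $\sigma^2$ and a correlation factor $\tau^2$, recalled in Table 1. In $M$-fold holdout the folds are drawn independently, and in $M$-fold CV they partition the data. The reshuffled variants repeat the draw independently for every HPC. All six schemes evaluate all $J$ HPCs.

*Table 1: Parameters of the six schemes.*

| Scheme | $\sigma^2$ | $\tau^2$, fixed | $\tau^2$, reshuffled |
|---|---|---|---|
| holdout | $1/\alpha$ | $1$ | $\alpha$ |
| $M$-fold CV | $1$ | $1$ | $1$ |
| $M$-fold holdout | $1+(1-\alpha)/(M\alpha)$ | $1$ | $1/\sigma^2$ |

**Theorem 2.1.** *For each scheme in Table 1,*
$$\mathsf{Reg}=\sigma\Big[\sqrt{1-\rho\tau^2}-\sqrt{(1-\tau^2)\gamma}\Big].$$

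The first term is the luck available to bad HPCs, and the second is the luck guaranteed to good ones. We note three consequences.

- Fixed splits gain nothing from flatness, since their constant does not depend on $\gamma$.
- Reshuffled holdout has a smaller constant than fixed holdout if and only if
$$\sqrt{(1-\alpha)\gamma}>\sqrt{1-\alpha\rho}-\sqrt{1-\rho}.$$
This is an exact form of the advice to reshuffle when the surface is flat and the noise is weakly correlated.
- Reshuffled holdout has a smaller constant than CV if and only if
$$\sqrt{(1-\alpha)\gamma}>\sqrt{1-\alpha\rho}-\sqrt{\alpha(1-\rho)}.$$
For every $\alpha$ and $\rho$, this holds when $\gamma$ is close enough to one.

One family of problems is the worst case for all schemes. Under the last condition, it contains problems on which CV selects a suboptimal HPC and reshuffled holdout an optimal one, both with probability tending to one.

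### 2.3 How Splits Should Be Assigned

A design could rotate through folds, replace only part of the validation set, share splits along a hierarchy, or skip HPCs. We now optimize over all such choices. Assume $M\alpha\le1$, and call a uniformly random collection of $M$ disjoint folds a *split*. For $M=1$, this is an ordinary holdout split. Define
$$c^2=\frac1{M\alpha}-1,\qquad \gamma^*=\frac{c^2}{c^2+1-\rho}.$$

**Theorem 2.2.** *Let $0<\gamma<1$. The smallest regret constant over all designs, including those that depend on $k$ and $\rho$, is*
$$\mathsf{Reg}^*=\begin{cases}\sqrt{(1+c^2)(1-\rho)(1-\gamma)}-(1-\sqrt\rho)\,c\sqrt\gamma,&\gamma\le\rho\gamma^*,\\[2pt] \sqrt{1+c^2-\rho}-c\sqrt\gamma,&\rho\gamma^*\le\gamma\le\gamma^*,\\[2pt] \sqrt{(1-\rho)(1-\gamma)},&\gamma\ge\gamma^*.\end{cases}$$
*In the three cases it is attained, respectively, by the following designs.*

1. *(Pool) Draw $k$ independent splits. Assign one of them to each HPC, independently and uniformly.*
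2. *(Full reshuffling) Draw an independent split for each HPC.*
3. *(Early stopping) Apply full reshuffling to a uniformly random set of $\min\{J,\lceil(J/k)^{1/(1-\gamma^*)}\log J\rceil\}$ HPCs.*

Full reshuffling uses no knowledge of the problem. Throughout the middle range it is nevertheless as good as any design that knows $k$ and $\rho$. Below that range, a pool is strictly better than both fixed and fully reshuffled splits. With $k$ splits, the good HPCs visit a constant fraction of the pool. A much larger pool would contain lucky splits that only bad HPCs reach.

### 2.4 How Well Any Procedure Can Do

The next bound applies to every procedure that selects an HPC from $\mathcal D$, with any amount of computation.

**Theorem 2.3.** *Suppose $J/k\to\infty$ and $0<x<1$. For every selection procedure,*
$$\sup_{\mathcal P_n}\Pr\Big(\mu_{\hat\jmath}\ge r+x\,s\sqrt{2(1-\rho)\log(J/k)/n}\Big)\to1.$$
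*In particular, $\mathsf{Reg}\ge\sqrt{(1-\rho)(1-\gamma)}$. This already holds for inducers that ignore their training data.*

Thus the third design in Theorem 2.2 is minimax optimal among all procedures. So is unmodified reshuffled holdout when $\gamma=(1-\alpha)/(1-\alpha\rho)$.

Now consider any procedure that sees only the losses on one fixed split, whatever rule it applies to them. Theorem 2.3 with sample size $M\alpha n$ bounds its constant below by $\sqrt{(1+c^2)(1-\rho)(1-\gamma)}$. By Equation (5) in Appendix C.4, this is strictly larger than $\mathsf{Reg}^*$ whenever $M\alpha<1$ and $0<\gamma<1$. In this range, no selection rule can make a fixed holdout optimal.

*Table 2: Values of the regret constants for $\alpha=1/5$.*

| $(\rho,\gamma)$ | $(0,0.5)$ | $(0,0.8)$ | $(0.8,0.2)$ | $(0.8,0.5)$ | $(0.8,0.8)$ |
|---|---|---|---|---|---|
| Fixed holdout | 2.24 | 2.24 | 1.00 | 1.00 | 1.00 |
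| Reshuffled holdout | 0.82 | 0.45 | 1.15 | 0.64 | 0.26 |
| Optimal design, $M=1$ | 0.82 | 0.45 | 0.80 | 0.56 | 0.26 |
| 5-fold CV | 1.00 | 1.00 | 0.45 | 0.45 | 0.45 |
| Bound for all procedures | 0.71 | 0.45 | 0.40 | 0.32 | 0.20 |

## 3 General Losses

### 3.1 How Reshuffling Can Fail

Under the 0–1 loss, models with equal risk have equal loss variance. Under other losses, reshuffling gives more luck to the models with higher variance.

**Proposition 3.1.** *Let $0<x<\sqrt{1/\alpha-1}$. There are a constant $v>0$ and binary prediction problems with log loss, in which half of the HPCs are optimal and the others have excess risk $xv\sqrt{2\log J/n}$, such that the following holds with probability tending to one. Fixed holdout selects an optimal HPC, and reshuffled holdout selects a suboptimal one.*

The losses in this example are bounded and the inducers ignore their training data. The failure therefore does not require instability.

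### 3.2 How to Correct It

We charge each HPC for its variance and subtract a reference loss, which restores part of the benefit of pairing. Let $\bar\Phi$ be the standard normal upper tail. Fix $\delta\in(0,1/4]$, and define $z$ and $L$ by
$$\bar\Phi(z)=\delta/J,\qquad L=\log(J/\delta).$$
Let $b_1,\dots,b_n\in[0,1]$ be reference losses computed from $\mathcal D$ before the splits are drawn. They may be the out-of-fold losses of a default HPC, or simply zero. Let $\nu$ be a distribution on validation sizes $\{m_0,\dots,n-1\}$, where $m_0\ge1$.

**Corrected reshuffling.** Independently for each $j$, draw $m_j\sim\nu$ and a uniformly random index set $V_j$ of size $m_j$. Train $h_j$ on the remaining data and put $d_{ij}=\ell(Z_i,h_j)-b_i$. Return the model $h_{\hat\jmath}$ that minimizes
$$U_j=\operatorname*{mean}_{i\in V_j}(d_{ij})+\frac z{\sqrt{m_j}}\operatorname*{sd}_{i\in V_j}(d_{ij}).$$
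Empirical variances are normalized by the sample size. Apart from the reference, the method costs one fit per HPC.

The following result holds for all $n$, $J$, $P$ and all inducers. Instability enters through realized quantities, and only for the reference and the comparator.

**Theorem 3.2.** *Fix a set $G$ of $k$ HPCs and $[0,1]$-valued functions $f_0$ and $f_j$, $j\in G$. Put*
$$v_j=\operatorname{sd}(f_j-f_0),\qquad e_j=\operatorname{sd}\big(\ell(\cdot,h_j)-f_j\big),\qquad e_0=\operatorname*{sd}_{i\le n}\big(b_i-f_0(Z_i)\big).$$
*Let $m=\alpha n$ and $y\ge0$ satisfy $k\,\nu(m)\,\bar\Phi(y)\ge\log(1/\delta)$. With probability at least $1-4\delta$, some $j\in G$ with $m_j=m$ satisfies*
$$R(h_{\hat\jmath})\le R(h_j)+\frac{v_j\,\Theta}{\sqrt n}+C\Big[(e_0+e_j)\sqrt{\frac L{m_0}}+\frac L{m_0}\Big],$$
*where $C$ is an absolute constant and*
$$\Theta=\frac{z-y\sqrt{1-\alpha}}{\sqrt\alpha}+\sqrt{2\log(1/\delta)}.$$
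*For the 0–1 loss and $\nu$ a point mass, the same holds for uncorrected reshuffled holdout, with $f_0=0$ and $e_0=0$.*

**Corollary 3.3.** *Fix $\delta$.*

*(a) Let $\nu$ be the point mass at $\alpha n$ with $\alpha$ fixed, and let $J\to\infty$ with $\log k/\log J\to\gamma>0$. Then one can take*
$$\Theta=(1+o(1))\,\frac{1-\sqrt{(1-\alpha)\gamma}}{\sqrt\alpha}\sqrt{2\log J}.$$

*(b) Let $n\ge z^2$. Let $\nu$ draw the size $\lceil nl^2/z^2\rceil$ with probability proportional to $l^{-2}$, for integers $1\le l\le z-1$. Then $m_0\ge n/(2L)$. There is a constant $C_\delta$ such that, for every $k$ with $\log k\ge C_\delta\sqrt{\log J}$, one can choose $m$ and $y$ with*
$$\Theta\le\sqrt{2\log(J/k)}+C_\delta.$$
*The same bound holds if $\nu$ is the point mass at this $m$.*

To compare (a) with Section 2, suppose that $e_0,e_j\to0$ and that the reference removes a fraction $\rho$ of the variance, so $v_j\le s\sqrt{1-\rho}$. The leading term is then at most the fixed holdout constant times $1-\sqrt{(1-\alpha)\gamma}$, in units of $u$. This is an improvement for every $\rho$ and every $\gamma>0$, whatever the variances of the competing HPCs.

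The method in (b) does not use $k$, and its leading term is $v_j\sqrt{2\log(J/k)/n}$. The constant is optimal. In the proof of Theorem 2.3, the procedure has access to a reference with $v_j=s\sqrt{1-\rho}$.

The last sentence of (b) also shows that the advantage over CV is unbounded. Take fixed classifiers, a constant ratio $k/J$, and $\log J=o(n^{1/4})$. Uncorrected reshuffled holdout with $\alpha\asymp1/\log J$ then has regret $O(n^{-1/2})$ with probability $1-4\delta$. The worst-case regret of CV is of order $\sqrt{\log J/n}$.

## 4 Discussion

Reshuffled holdout is more than a cheap approximation of CV. It lets the lowest-score rule benefit from the number of good HPCs, and over a whole range of problems it does so optimally.

**Limitations.** The results of Section 2 are worst-case and first-order. Their error terms vanish slowly in $J$, and individual problems may rank the schemes differently. The pool and early-stopping designs need the order of magnitude of $k$. We do not cover HPCs or splits chosen from earlier scores, as in Bayesian optimization or racing. ROC AUC and unclipped log loss are also outside our setting. We ran no experiments, and Proposition 3.1 need not be the only cause of the reported log loss failures.

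**Relation to Overtuning.** A longer search can return a worse model (Schneider et al., 2025). Known remedies include stopping early and selecting a percentile in place of the best score (Ng, 1997). If $k$ is known, CV on slightly more than $J/k$ random HPCs is itself minimax optimal, which is the case $M\alpha=1$ of Theorem 2.2. Reshuffling protects against overtuning without changing the selection rule or the number of evaluations.

**Outlook.** Pools of splits are easy to implement and deserve an empirical study. The main theoretical question is the optimal design for adaptive search. An optimizer can learn which HPCs are lucky on the full dataset and propose them repeatedly, which may reduce the advantage over CV.

## A Notation

| Symbol | Meaning |
|---|---|
| $J,\ k,\ \gamma$ | Number of HPCs, number of good HPCs, limit of $\log k/\log J$ |
| $A,\ G$ | Sets of evaluated and of good HPCs |
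| $f_j,\ \mu_j$ | Limiting loss function of HPC $j$ and its mean |
| $r,\ s,\ u$ | The $k$-th best risk, $\sqrt{r(1-r)}$, and the regret unit |
| $w_{ji}$ | Fraction of the folds of HPC $j$ that contain $i$, divided by $\alpha n$ |
| $Q_{ij}$ | Overlap $n\langle w_i,w_j\rangle$ |
| w.h.p. | With probability tending to one |

## B Extended Related Work

To our knowledge, the upper bound of Nagler et al. (2024) is the only earlier regret analysis of reshuffled splits. Larcher and Barbosa (2022) reshuffle once per generation of an evolutionary search, which resembles our pool. Schneider et al. (2025) and Buturovic (2026) study reshuffling empirically. The latter finds no consistent gain in the accuracy of the reported score. This is compatible with our mechanism, which improves the selected model while making its score optimistic. Mashayekhi (2027) races finalists on fresh splits. Recent analyses of CV such as Eve et al. (2026) and Nachum et al. (2026) concern the estimation of risk, whereas we study selection.

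Regret against the $k$-th best candidate is known in online learning as quantile regret. Rates involving $\log(J/k)$ and matching lower bounds are known there (Chaudhuri et al., 2009; Negrea et al., 2021), and similar rates follow from PAC-Bayesian bounds (McAllester, 1999). We do not claim this rate as new. Our results concern the exact constants of resampling schemes and the optimal design.

Reshuffled holdout is close to following the leader with dropout perturbations (van Erven et al., 2014), where non-binary losses also require a modification. Mania et al. (2019) study how similarity between models limits overfitting to a fixed test set. The penalty in Section 3.2 is the sample variance penalization of Maurer and Pontil (2009), and the reference is a control variate.

Our proofs use several established ideas. Lemma C.1 is a Lindeberg argument for a smoothed maximum (Chatterjee, 2005; Chernozhukov et al., 2013). The pool calculation is that of a two-level random energy model (Derrida, 1985). Fact (G4) is in the spirit of Lai and Robbins (1976). Lemma D.1 follows the route from Cramér-type bounds to quantile inequalities in Mason and Zhou (2012).

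## C Proofs of the Main Results

### C.1 Preliminaries

Let $X,Y$ be centered Gaussian vectors in $\mathbb R^N$, where the coordinates of $X$ have variance at most $v^2$. The following facts are standard (Boucheron et al., 2013).

- **(G1)** $\operatorname{Var}\max_j(y_j+X_j)\le v^2$ for all constants $y_j$.
- **(G2)** $\mathbb E\max X_j\le v\sqrt{2\log N}$. For i.i.d. coordinates of variance $v^2$, equality holds up to $O(v)$.
- **(G3)** If $\mathbb E(X_i-X_j)^2\le\mathbb E(Y_i-Y_j)^2+\epsilon$ for all $i\neq j$, then $\mathbb E\max X_j\le\mathbb E\max Y_j+\sqrt{\epsilon\log N}$.

Fact (G3) is the Sudakov–Fernique inequality, applied after adding independent noise of variance $\epsilon/2$ to $Y$. We need one more.

- **(G4)** If the $\xi_j$ are jointly Gaussian and standard, the $\eta_j$ are i.i.d. standard normal, and $\kappa\ge0$, then
$$\mathbb E\max(y_j+\kappa\eta_j)\ge\mathbb E\max(y_j+\kappa\xi_j)-3\kappa.$$

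To prove it, let $a$ be a median of $\max(y_j+\kappa\xi_j)$. By (G1), $a\ge\mathbb E\max(y_j+\kappa\xi_j)-\kappa$. The union bound gives $\sum_j\Pr(y_j+\kappa\xi_j\ge a)\ge1/2$. By independence,
$$\Pr\big(\max(y_j+\kappa\eta_j)\ge a\big)\ge1-e^{-1/2}>1/4.$$
Chebyshev's inequality and (G1) now give $a\le\mathbb E\max(y_j+\kappa\eta_j)+2\kappa$.

Next, take $m$ draws of a $[-1,1]$-valued quantity $\psi$ with mean $\bar\psi$ and standard deviation $v$. The draws may be i.i.d. or without replacement (Hoeffding, 1963, Theorem 4). By Bernstein's inequality, the sample mean exceeds $\bar\psi+v\sqrt{2t/m}+Ct/m$ with probability at most $e^{-t}$. Applying this to $\pm\psi$ and $\pm(\psi-\bar\psi)^2$ shows that, with probability at least $1-4e^{-t}$,
$$|\text{sample mean}-\bar\psi|\le C\big(v\sqrt{t/m}+t/m\big),\qquad |\text{sample sd}-v|\le C\sqrt{t/m}.\tag{1}$$
For the second bound, note that the sample variance is within $C(v\sqrt{t/m}+t/m)$ of $v^2$.

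### C.2 Reduction to Gaussian Maxima

Condition on the design. Its weights satisfy $0\le w_{ji}\le1/(\alpha n)$ and $\sum_iw_{ji}=1$. Put
$$E_j=\sqrt n\sum_iw_{ji}\big(\mu_j-f_j(Z_i)\big).$$
Let $\Gamma$ be centered Gaussian with the same covariance, namely $Q_{ij}\operatorname{Cov}(f_i,f_j)$. All error terms below are uniform over problems and realized designs.

**Lemma C.1.** *For every nonempty $B\subseteq A$,*
$$\max_BE_j=\mathbb E\max_B\Gamma_j+o_P(\sqrt{\log J}).$$

*Proof.* One observation changes the maximum by at most $1/(\alpha\sqrt n)$. Its variance is therefore at most $\alpha^{-2}$, and it suffices to compare expectations.

The function $F(x)=\theta^{-1}\log\sum_Be^{\theta x_j}$ is within $\theta^{-1}\log J$ of the maximum. Write $E=n^{-1/2}\sum_ix^{(i)}$, where the $x^{(i)}$ are independent and centered, with coordinates bounded by $1/\alpha$. Replace them one at a time by Gaussian vectors with the same covariance.

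Given the other summands, $F$ depends on the current summand $x$ through $\theta^{-1}\chi(\theta/\sqrt n)$. Here $\chi(t)=\log\sum_jp_je^{tx_j}$ for a probability vector $p$ independent of $x$. The expectations of $\chi'(0)$ and $\chi''(0)$ depend only on the first two moments of $x$. Since $\chi'''$ is a third central moment, Jensen's inequality gives
$$|\chi'''(t)|\le8\,\frac{\sum_jp_j|x_j|^3e^{tx_j}}{\sum_lp_le^{tx_l}}\le8\sum_{j,l}p_jp_l|x_j|^3e^{t(x_j-x_l)}.$$
For $0\le t\le1$, the expectation of the right side is bounded by a constant depending only on $\alpha$. This holds for both the bounded and the Gaussian summand.

For $\theta\le\sqrt n$, the $n$ replacements thus change $\mathbb EF$ by $O(\theta^2/\sqrt n)$. With $\theta=n^{1/6}(\log J)^{1/3}$, the total error is $O(n^{-1/6}(\log J)^{2/3})=o(\sqrt{\log J})$. ∎

**The hard problems.** Put $q=r+\rho(1-r)$ and $\pi=r/q$. Partition the HPCs into groups, and give group $a$ a risk $\mu_a\ge r$ with $\mu_a\to r$. Let
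$$Y\sim\operatorname{Ber}(1/2),\qquad H\sim\operatorname{Ber}(\pi),\qquad W_a\sim\operatorname{Ber}(\mu_a/\pi)$$
be independent. The label is $Y$. The features are $H$ and, for each HPC $j$ in group $a$, the bit $Y\oplus HW_a$. Inducer $j$ always predicts its own bit.

Then $f_j=HW_a$, and stability is trivial. Losses within a group coincide. Between groups $a\ne a'$, the correlation is
$$\rho\,\frac{1-r}r\sqrt{\frac{\mu_a\mu_{a'}}{(1-\mu_a)(1-\mu_{a'})}},$$
which is at least $\rho$ and tends to $\rho$. If a group of size at least $k$ has risk $r$, the problem belongs to $\mathcal P_n$.

For a realized design, let $X\sim\mathcal N(0,Q)$, and let the $\eta_j$ be independent standard normals. Define
$$\Psi_\rho(B)=\frac1{\sqrt{2\log J}}\,\mathbb E\max_{j\in B}\Big(\sqrt\rho\,X_j+\sqrt{(1-\rho)Q_{jj}}\;\eta_j\Big),$$
with $\Psi_\rho(\emptyset)=-\infty$. We also use this definition with $1$ in place of $\rho$. For $i\ne j$, the process has squared increments
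$$Q_{ii}+Q_{jj}-2\rho Q_{ij}.\tag{2}$$

**Lemma C.2.** *Let $x\ge0$.*

*(a) Suppose that for every sequence of $k$-sets $G$, w.h.p. $\Psi_\rho(A)-\Psi_1(A\cap G)\le x+o(1)$. Then $\mathsf{Reg}\le x$.*

*(b) Suppose that for a uniformly random $k$-set $G$, independent of the design, w.h.p. $\Psi_\rho(A\setminus G)-\Psi_1(A\cap G)\ge x-o(1)$. Then $\mathsf{Reg}\ge x$.*

*Proof.* Apply (1) with $t=2\log J$ to $\Delta_j$ on each fold, conditionally on its training set. Stability and a union bound over at most $MJ$ folds give
$$\max_{j\in A}\big|\hat\mu_j-\mu_j+E_j/\sqrt n\big|=o_P(u).\tag{3}$$
By Hoeffding's inequality, there is then a constant $K$ such that w.h.p. $\max_A|\hat\mu_j-\mu_j|\le Ku$.

(a) Take any sequence of problems, let $G$ consist of $k$ HPCs with $\mu_j\le r$, and fix $x'>x$. By hypothesis, $A\cap G\neq\emptyset$ w.h.p. On these events, $\mu_{\hat\jmath}>r+x'u$ is possible only if all $j\in A\cap G$ have $\mu_j\ge r-2Ku$ and $\hat\jmath$ lies in
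$$B=\{j\in A:\ r+x'u<\mu_j\le r+2Ku\}.$$
We may therefore restrict attention to realized designs for which $B\neq\emptyset$ and $\mu_j=r+O(u)$ on $B\cup(A\cap G)$.

For these $j$, stability places $f_j$ within $o(1)$ in $L^2(P)$ of a binary function. Hence $\operatorname{sd}(f_j)=s+o(1)$, and $\Gamma/s$ has squared increments
$$Q_{ii}+Q_{jj}-2Q_{ij}\operatorname{Corr}(f_i,f_j)+o(1).$$
We have $Q_{ij}\ge0$, and the correlation lies in $[\rho,1]$. Thus (2), (G3), Lemma C.1 and (3) yield
$$\min_B\hat\mu_j\ge r+x'u-u\Psi_\rho(A)-o_P(u),\qquad \min_{A\cap G}\hat\mu_j\le r-u\Psi_1(A\cap G)+o_P(u).$$
It follows that w.h.p. $\hat\jmath\notin B$.

(b) Fix $0<x'<x$. Use the hard problem in which $G$ is one group with risk $r$, and every other HPC is its own group with risk $r+x'u$. The same four ingredients give, for nonempty index sets,
$$\min_{A\setminus G}\hat\mu_j=r+x'u-u\Psi_\rho(A\setminus G)+o_P(u),\qquad \min_{A\cap G}\hat\mu_j=r-u\Psi_1(A\cap G)+o_P(u).$$
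Hence $\hat\jmath\notin G$ w.h.p., and this is automatic if $A\cap G=\emptyset$. As this holds on average over $G$, it holds for some deterministic sequence of sets $G$. Thus $\mathsf{Reg}\ge x'$. ∎

### C.3 Proof of Theorem 2.1

By Appendix E, w.h.p. $Q_{jj}=\sigma^2+o(1)$ and $Q_{ij}=\sigma^2\tau^2+o(1)$, uniformly over $i\ne j$. Up to $o(1)$, the increments (2) are those of i.i.d. variables with variance $\sigma^2(1-\rho\tau^2)$. By (G2) and (G3), uniformly over nonempty $B$,
$$\Psi_\rho(B)=\sigma\sqrt{1-\rho\tau^2}\,\sqrt{\log|B|/\log J}+o(1).\tag{4}$$
This also holds with $1$ in place of $\rho$. Since $|G|=k$ and $J-k\ge J/2$, both parts of Lemma C.2 apply with the claimed value. ∎

### C.4 Proof of Theorem 2.2

For $a\ge0$, define
$$\varphi(a)=\max_{\sqrt\rho\le t\le1}\Big\{\sqrt{(1-\gamma)\big(1-\rho+a^2(1-t^2)\big)}-a(1-t)\sqrt\gamma\Big\}.\tag{5}$$
For $a=c>0$, the expression is concave in $t$ and stationary at $t=\sqrt{\gamma/\gamma^*}$. Clipping this point to $[\sqrt\rho,1]$ shows that $\varphi(c)$ is the formula in the theorem. For $c=0$, this is immediate.

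The function $\varphi$ is a maximum of convex functions of $a$, so it is convex. Taking $t=1$ gives $\varphi(a)\ge\varphi(0)$. Hence $\varphi$ is nondecreasing.

#### Lower Bound for All Designs

Condition on the design, and let $G$ be a uniformly random $k$-set.

*Step 1: Reducing to equal variances.* The matrix with entries $Q_{ij}-1$ is the Gram matrix of the vectors $\sqrt n(w_j-\mathbf 1/n)$. We can therefore write
$$X_j=X_0+a_j\xi_j,\qquad a_j=\sqrt{Q_{jj}-1},$$
where the $\xi_j$ are jointly Gaussian and standard. The common term $X_0$ does not affect $\Psi$. Appendix E gives $c\le a_j\le\alpha^{-1/2}$.

Fix $\epsilon>0$. Round each $a_j$ down to the grid $\{c,c+\epsilon,\dots\}$, and replace $Q_{jj}$ by the resulting $1+a_j^2$. By (G2), this changes each $\Psi$ by at most $\epsilon$. The set $A$ now splits into a bounded number of classes $A'$ on which $a_j$ is constant. By (G1),
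$$\Psi_1(A\cap G)\le\max_{A'}\Psi_1(A'\cap G)+o(1).$$
We will show for each class $A'$, with value $a$, that w.h.p. either $A'\cap G=\emptyset$ or
$$\Psi_\rho(A'\setminus G)-\Psi_1(A'\cap G)\ge\varphi(a)-o(1).\tag{6}$$
Apply this to the class that maximizes $\Psi_1(A'\cap G)$. Since $\varphi(a)\ge\varphi(c)$, Lemma C.2(b) then gives $\mathsf{Reg}\ge\varphi(c)-2\epsilon$. As $\epsilon$ is arbitrary, the lower bound follows.

*Step 2: Replacing independent noise by design noise.* Let $t$ attain the maximum in (5), and put
$$\kappa^2=a^2(t^2-\rho),\qquad \lambda^2=1-\rho+a^2(1-t^2).$$
Then $\kappa^2+\lambda^2=(1-\rho)(1+a^2)$. On $A'$, the process defining $\Psi_\rho$ can thus be written as $\sqrt\rho\,a\xi_j+\lambda\eta_j+\kappa\eta_j'$, where $\eta'$ is an independent copy of $\eta$.

Condition on $\xi$ and $\eta$, and use (G4) to replace $\eta'$ by an independent copy $\xi'$ of $\xi$. The vector $\sqrt\rho\,a\xi+\kappa\xi'$ has the law of $ta\xi$. For every nonempty $B\subseteq A'$, we obtain
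$$\sqrt{2\log J}\;\Psi_\rho(B)\ge\mathbb E\max_B(ta\xi_j+\lambda\eta_j)-3\kappa.\tag{7}$$

*Step 3: The good HPCs miss the luckiest splits.* Let $N=\lfloor J/(k\log J)\rfloor$, so that $\log N/\log J\to1-\gamma$. Let $T$ contain the $N$ indices in $A'$ with the largest $\xi_j$, with ties broken by index. If $|A'|<N$, put $T=A'$. Since $G$ is independent of $\xi$,
$$\Pr(T\cap G\ne\emptyset)\le Nk/J\le1/\log J.$$
Suppose that $T\cap G=\emptyset$ and $A'\cap G\ne\emptyset$. Then $|T|=N$, and
$$\max_{A'\setminus G}(ta\xi_j+\lambda\eta_j)\ge t\max_{A'\cap G}a\xi_j+\lambda\max_T\eta_j.$$
By (G1), the first two maxima are within $O_P(1)$ of their expectations given $G$. The third is $\sqrt{2\log N}+O_P(1)$, because $\eta$ is independent of $T$. Together with (7), this gives w.h.p.
$$\Psi_\rho(A'\setminus G)\ge t\,\Psi_1(A'\cap G)+\lambda\sqrt{1-\gamma}-o(1).$$
Finally, (G2) gives $\Psi_1(A'\cap G)\le a\sqrt\gamma+o(1)$. Subtracting $\Psi_1(A'\cap G)$ from both sides and using $t\le1$ proves (6).

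#### Upper Bounds for the Three Designs

We apply Lemma C.2(a). By Appendix E, $Q_{ij}=1+c^2$ if $i$ and $j$ are assigned the same draw of a split. Otherwise $Q_{ij}=1+o(1)$, uniformly and w.h.p.

*Pool.* Put $e^2=(1-\rho)(1+c^2)$, and let $p(j)$ be the index of the split assigned to $j$. By (G3), we may compute $\Psi_\rho$ up to $o(1)$ from the process $c\sqrt\rho\,\zeta_{p(j)}+e\eta_j$, where $\zeta_1,\dots,\zeta_k$ are i.i.d. standard normal. Likewise, $\Psi_1$ comes from $c\,\zeta_{p(j)}$.

The set $G$ receives at least $(1-\exp(-1))k$ distinct splits in expectation. By bounded differences, it receives at least $k/2$ w.h.p. Hence $\Psi_1(G)=c\sqrt\gamma+o(1)$.

Let $d=e\sqrt{\gamma/(1-\gamma)}$. The condition $\gamma\le\rho\gamma^*$ is equivalent to $d\le c\sqrt\rho$. Split the process into $(c\sqrt\rho-d)\zeta_{p(j)}$ and $d\zeta_{p(j)}+e\eta_j$, and apply (G2) to each part:
$$\Psi_\rho(A)\le(c\sqrt\rho-d)\sqrt\gamma+\sqrt{d^2+e^2}+o(1)=c\sqrt{\rho\gamma}+e\sqrt{1-\gamma}+o(1).$$
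Subtracting $\Psi_1(G)$ gives the first case.

*Full reshuffling.* Equation (4) holds with $\sigma^2=1+c^2$ and $\sigma^2\tau^2=1$. It gives the bound $S-c\sqrt\gamma$, where $S^2=1+c^2-\rho$.

*Early stopping.* Here $\log|A|/\log J\to\beta=(1-\gamma)/(1-\gamma^*)\le1$. The hypergeometric variable $|A\cap G|$ has mean $|A|k/J\to\infty$. Therefore $\log|A\cap G|/\log J\to\beta-1+\gamma=\beta\gamma^*$ in probability. Equation (4) and $c=S\sqrt{\gamma^*}$ give the bound
$$\sqrt\beta\,\big(S-c\sqrt{\gamma^*}\big)=\sqrt\beta\,S(1-\gamma^*)=\sqrt{(1-\rho)(1-\gamma)}.\qquad∎$$

### C.5 Proof of Theorem 2.3

Use the hard problems with $N=\lfloor J/k\rfloor$ fixed groups of size at least $k$. Let $\Delta=xs\sqrt{2(1-\rho)\log(J/k)/n}$. Under $P_a$, group $a$ has risk $r$ and all other groups have risk $r+\Delta$. Under the auxiliary law $P_0$, all groups have risk $r+\Delta$.

Let $\Lambda_a$ be the log-likelihood ratio of the sample under $P_a$ against $P_0$. Only observations with $H=1$ contribute to it, and $\pi q(1-q)=s^2(1-\rho)$. Under $P_a$, its mean is
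$$n\pi\operatorname{KL}\big(\operatorname{Ber}(q)\,\|\,\operatorname{Ber}(q+\Delta/\pi)\big)=(1+o(1))\frac{n\Delta^2}{2s^2(1-\rho)}=(x^2+o(1))\log N,$$
and its variance is $O(n\Delta^2)=O(\log N)$.

Let $\hat a$ be the selected group, and fix $\theta\in(x^2,1)$. A change of measure gives
$$P_a(\hat a=a)\le P_a(\Lambda_a>\theta\log N)+N^\theta P_0(\hat a=a).$$
By Chebyshev's inequality, the average over $a$ is at most $o(1)+N^{\theta-1}\to0$. This proves the theorem.

The function $f_0=qH$ is observed, and it satisfies $\operatorname{sd}(f_j-f_0)=s\sqrt{1-\rho}$ on the optimal group. The bound therefore also covers procedures that are given such a reference. ∎

### C.6 Proof of Proposition 3.1

Half of the HPCs predict probability $1/2$ and have constant loss $\log2$. The others all assign probability $0.6$ to the same guess of the label. Their loss takes the values $-\log0.6$ and $-\log0.4$, which lie in $[0,1]$ on either side of $\log2$.

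Let $v>0$ be the standard deviation of this two-valued loss when its mean is $\log2$. Choose the error rate of the guess so that the mean is $\log2+xv\sqrt{2\log J/n}$.

Under fixed holdout, the suboptimal HPCs share one score. It exceeds $\log2$ w.h.p. by Chebyshev's inequality. Under reshuffling, Lemma C.1 and (4) with $\rho=1$ show that their lowest score is
$$\log2+\big(x-\sqrt{1/\alpha-1}+o_P(1)\big)\,v\sqrt{2\log J/n}.$$
This is below $\log2$ w.h.p. ∎

### C.7 Proof of Theorem 3.2

Write $\ell_j=\ell(\cdot,h_j)$ and $\phi_j=f_j-f_0$. Let $P_n$ and $P_{V_j}$ denote averages over $\mathcal D$ and $V_j$. We have $y\le z\le\sqrt{2L}$, since $\bar\Phi(y)\ge\log(1/\delta)/J\ge\delta/J$.

*Step 1: Concentration.* Apply (1) with $t=\log(20J/\delta)$ in the following cases:

- to $b_i-f_0(Z_i)$ on each $V_j$, given $\mathcal D$ and the reference;
- to $\ell_j-f_0$ on each $V_j$, given the split and $h_j$;
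- to $\ell_j-f_j$ and to $\phi_j$ on $V_j$ for $j\in G$, with the same conditioning;
- to $\phi_j$ on $\mathcal D$ for $j\in G$.

These are at most $5J$ applications, so all bounds hold together with probability at least $1-\delta$.

Let $U_j^0$ be the score computed with $f_0(Z_i)$ in place of $b_i$. The standard deviation is a seminorm. The first case therefore shows that $U_j-U_j^0$ is within $C(e_0\sqrt{L/m_0}+L/m_0)$ of a number that does not depend on $j$. Consequently,
$$U^0_{\hat\jmath}\le\min_jU_j^0+C\big(e_0\sqrt{L/m_0}+L/m_0\big).\tag{8}$$

*Step 2: No score is too low.* Given the split and $h_j$, apply the first inequality of Lemma D.1 to $f_0-\ell_j$, with $x=z$. Use Step 1 to replace the true standard deviation by the empirical one. Outside an event of probability $J\bar\Phi(z)=\delta$,
$$R(h_j)-Pf_0\le U_j^0+CL/m_0\quad\text{for all }j.\tag{9}$$

*Step 3: Some good HPC is lucky.* Call $j\in G$ lucky if $m_j=m$ and
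$$P_{V_j}\phi_j\le P_n\phi_j-y\sqrt{\frac{1-\alpha}m}\,\operatorname*{sd}_{i\le n}\big(\phi_j(Z_i)\big)+\frac{CL}m.$$
Given $\mathcal D$, these events are independent. By the second inequality of Lemma D.1, each has conditional probability at least $p=\nu(m)\bar\Phi(y)$.

Using auxiliary coins, mark a lucky $j$ with the probability that makes its conditional chance of being marked exactly $p$. The marks are then i.i.d. and independent of $\mathcal D$. Some index is marked with probability at least $1-e^{-kp}\ge1-\delta$.

Let $j$ be the first marked index. It is independent of $\mathcal D$, so no union bound is needed for its full-sample average. Outside an event of probability $\delta$, Bernstein's inequality gives
$$P_n\phi_j\le P\phi_j+v_j\sqrt{2\log(1/\delta)/n}+CL/n.$$

*Step 4: Combining the bounds.* For this $j$, write $\ell_j-f_0=\phi_j+(\ell_j-f_j)$. Step 1 gives
$$U_j^0\le P_{V_j}\phi_j+P(\ell_j-f_j)+\frac{zv_j}{\sqrt m}+C\Big(e_j\sqrt{\frac Lm}+\frac Lm\Big).$$
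Insert the two bounds from Step 3, and use Step 1 to replace the empirical standard deviation of $\phi_j$ by $v_j$. This yields
$$U_j^0\le R(h_j)-Pf_0+\frac{v_j\Theta}{\sqrt n}+C\Big(e_j\sqrt{\frac Lm}+\frac Lm\Big).$$
Together with (8) and (9), this proves the inequality with probability at least $1-4\delta$.

*Uncorrected reshuffling.* For the 0–1 loss with $b_i=0$ and a single size $m$,
$$U_j=\hat\mu_j+z\sqrt{\hat\mu_j(1-\hat\mu_j)/m}.$$
As a function of $\hat\mu_j\in[0,1]$, $\min\{1,U_j\}$ is concave and maximal at $1$, so it is nondecreasing. Any minimizer of $\hat\mu_j$ thus minimizes $\min\{1,U_j\}$. Since $R\le1$, inequality (9) remains true with $\min\{1,U_j\}$ in place of $U_j^0$. The rest of the proof is unchanged. ∎

### C.8 Proof of Corollary 3.3

(a) Choose $y$ with $k\bar\Phi(y)=\log(1/\delta)$. Then $y\sim\sqrt{2\log k}$ and $z\sim\sqrt{2\log J}$.

(b) All sizes lie between $n/z^2\ge n/(2L)$ and $n-1$. Take $m=\lceil nl^2/z^2\rceil$ and $y=z\sqrt{1-\alpha}$. The first term of $\Theta$ is then $z\sqrt\alpha\le l+1$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,
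$$\bar\Phi(y)\ge e^{\alpha z^2/2}\bar\Phi(z)\ge e^{l^2/2}\delta/J.$$
Also $\nu(m)\ge1/(2l^2)$. The hypothesis of Theorem 3.2 therefore holds if
$$\frac{e^{l^2/2}}{2l^2}\ge\frac Jk\,\frac{\log(1/\delta)}\delta.$$
This is true for $l=\lceil\sqrt{2\log(J/k)}+c_\delta\rceil$ with $c_\delta$ large enough. It remains to check that $l\le z-1$. This follows from $z\ge\sqrt{2\log J}-C$ and
$$\sqrt{2\log J}-\sqrt{2\log(J/k)}\ge\frac{\log k}{\sqrt{2\log J}}\ge\frac{C_\delta}{\sqrt2}.$$
Replacing $\nu$ by the point mass at $m$ only increases $\nu(m)$. ∎

## D Additional Results on Tail Probabilities

Let $S$ be the centered sum of $m$ draws of a $[0,1]$-valued quantity with standard deviation $v$. For i.i.d. draws, put $w=v\sqrt m$. For draws without replacement from $N>m$ values, put $w=v\sqrt{m(1-m/N)}$.

In the second case, with $w>0$, Theorem 1.1 of Hu et al. (2007) provides an absolute constant $A_0\ge1$ such that
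$$\Big|\log\frac{\Pr(S\ge wy)}{\bar\Phi(y)}\Big|\le\frac{A_0(1+y)^3}w\qquad\text{for }0\le y\le w/A_0.\tag{10}$$
We have used that the centered values are bounded by $1$, so their standardized third absolute moment is at most $1/v$.

**Lemma D.1.** *There is an absolute constant $K$ such that, in both cases and for all $x\ge0$,*
$$\Pr\big(S>wx+K(1+x)^2\big)\le\bar\Phi(x)\le\Pr\big(S\ge wx-2K(1+x)^2\big).$$
*After doubling $K$, the same holds for $[-1,1]$-valued quantities.*

*Proof.* The case $w=0$ is trivial. Consider sampling without replacement, and put $K_0=24A_0$ and $h=K_0(1+x)^2/w$. For $y\ge0$, the normal hazard rate satisfies
$$-(\log\bar\Phi)'(y)\ge\max\{y,\sqrt{2/\pi}\}\ge(1+y)/3.$$

*First inequality.* If $w\ge K_0(1+x)$, then $h\le1+x$, and (10) applies at $x+h$. It gives
$$\log\Pr\big(S\ge w(x+h)\big)\le\log\bar\Phi(x)-\frac{h(1+x)}3+\frac{8A_0(1+x)^3}w=\log\bar\Phi(x).$$
If $w<K_0(1+x)$, apply Bernstein's inequality to the sample or its complement, whichever is smaller. This gives $\Pr(S>2w\sqrt t+t)\le e^{-t}$. Take $t=-\log\bar\Phi(x)\le C(1+x)^2$. The claim follows for a large enough $K\ge K_0$.

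*Second inequality.* If $wx>K_0(1+x)^2$, then $h<x$, and (10) applies at $x-h$. It gives
$$\log\Pr\big(S\ge w(x-h)\big)\ge\log\bar\Phi(x)+\frac{h(1+x)}6-\frac{A_0(1+x)^3}w\ge\log\bar\Phi(x).$$
Otherwise $wx-2K(1+x)^2\le-K$. The first inequality, applied to $-S$ at $x=0$, gives $\Pr(S\ge-K)\ge1/2\ge\bar\Phi(x)$.

For i.i.d. draws, take populations with $N\to\infty$ whose empirical laws converge weakly to the given law. Then $S-wx$ converges in distribution, and both inequalities pass to the limit by the portmanteau theorem. ∎

## E Selected Validation Schemes

The overlap $Q_{ij}$ is the average of $|I\cap I'|/(\alpha^2n)$ over the folds $I$ of HPC $i$ and the folds $I'$ of HPC $j$. This ratio is $1/\alpha$ for identical folds and $0$ for disjoint folds. For independent uniform folds, Hoeffding's inequality shows that it is w.h.p. $1+O(\sqrt{\log J/n})$, simultaneously over at most $(MJ)^2$ pairs. We obtain the following values.

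1. For fixed or reshuffled CV, all weights equal $1/n$, so $Q_{ij}=1$.
2. For $M$ independent folds, $Q_{jj}=M^{-2}[M/\alpha+M(M-1)]+o(1)$. This is $\sigma^2+o(1)$ from Table 1, and it includes holdout as $M=1$.
3. For $M$ disjoint folds, $Q_{jj}=1/(M\alpha)=1+c^2$.
4. If two HPCs share their folds, then $Q_{ij}=Q_{jj}$. If their folds are drawn independently, then $Q_{ij}=1+o(1)$.

In an arbitrary design, $w_j$ sums to one, has entries at most $1/(\alpha n)$, and has at most $M\alpha n$ nonzero entries. The entry bound and the Cauchy–Schwarz inequality give $1/(M\alpha)\le Q_{jj}\le1/\alpha$.
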